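# Classifier-Free Guidance for Auto-Regressive Image Generation at the End of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) state that a one-layer transformer, trained for two gradient steps on images with sparse texture, draws a blank image under greedy decoding and the correct image under classifier-free guidance (CFG). We show that the recovery claim fails in their parameter regime for every guidance scale, and we prove two stronger results in its place. On their data model with uniform classes, one additional step and new learning rates yield all four of their conclusions. The per-token loss falls from order $(\log T)^2/T$ to $(\log 2+o(1))/T$, which is optimal, including the constant, among models that collapse. We then allow the texture to be random and train to convergence. After two warm-up steps, gradient flow on both weight matrices drives the KL divergence from the data to zero. Whenever the blank image is likelier than each individual texture, greedy decoding nevertheless stays collapsed at all later times, and one fixed guidance scale recovers a textured image. When the value matrix is frozen after the warm-up, we determine the exact interval of successful guidance scales.

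## 1 Introduction

Auto-regressive (AR) image generators rely heavily on classifier-free guidance. Zhou et al. (2026) observed that, without it, greedy decoding in large AR models repeats earlier tokens and returns an almost uniform image. Their main theorem explains this with a one-layer transformer and asserts four properties: the loss is small, the conditional and unconditional branches have the same top token, unguided decoding collapses, and CFG recovers the image. They conclude that collapse is not a failure of training.

Their model is trained for only two steps, and its loss on each texture token has the same order as that of uniform guessing. This leaves three questions.

> 1. *Does guidance recover the image after those two steps?*
> 2. *How small can the loss be while greedy decoding collapses?*
> 3. *Do collapse and recovery persist when training is run to convergence?*

The answer to the first question is no. At the first texture position, guidance can suppress the image's own background, but a different background token then wins. This happens for every guidance scale and every query-key matrix (Proposition 4.3).

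For the second question, we add one step on the value matrix and choose new learning rates. All four properties then hold, and the total loss is $\log 2+o(1)$ instead of $\Theta(\log^2T)$. No collapsing model of any architecture has total loss below $\log 2$ on these data (Theorem 4.4).

This lower bound shows that the third question needs random textures. We let each prompt have $M$ renderings, and let the texture be absent with probability $1-\rho$. The original data are the case $\rho=M=1$. For $\rho<1$, we prove that training converges to the true distribution. It collapses if $1-\rho>1/(M+1)$ and does not if $1-\rho<1/(M+1)$. In the first case, CFG restores the texture at all late times (Theorem 4.2).

Thus a small fraction of blank training images makes guidance necessary for greedy decoding **however long the model is trained**, and a fixed guidance scale remains sufficient.

## 2 Related Work

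**Classifier-free guidance** was introduced by Ho and Salimans (2022) and applied to AR logits by Gafni et al. (2022) and Sanchez et al. (2023). Most of its theory concerns diffusion models (Wu et al., 2024; Chidambaram et al., 2024). The closest work is Zhou et al. (2026), which is the only training-dynamics analysis of CFG in AR models that we know. We take from it the architecture, the deterministic data model, the four properties, and the splitting of attention into a textual and a visual part.

**Degenerate modes** can occur without model error. Yoshida et al. (2023) point out that a little low-entropy data can become the mode of a perfectly fitted distribution. Our blank images are an instance of their idea. Our contribution is to prove that a transformer trained by gradient methods reaches this fit, and that guidance by its own unconditional branch then avoids the mode.

**Training dynamics of attention** have been studied for next-token prediction (Li et al., 2024; Huang et al., 2024), with staged training (Nichani et al., 2024), and with joint training (Wang et al., 2024). These works do not treat guidance. We adapt the non-uniform Łojasiewicz inequality of Mei et al. (2020) and the normalized-margin argument of Lyu and Li (2020). Separating finite log-odds on the support from diverging margins off it is familiar from Thrampoulidis (2024). We prove the versions that we need.

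## 3 Preliminaries

**Auto-regressive models** predict visual tokens $x_1,\dots,x_T$ from a text token $z$. We use the total loss
$$\mathcal L(\theta)=\mathbb E\sum_{t=1}^{T-1}-\log P_\theta(x_{t+1}\mid z,x_{1:t}).$$
The per-token loss is $\mathcal L/(T-1)$. Let $\mathcal L^*$ be the conditional entropy of the image given $(z,x_1)$. The excess loss $\mathcal E=\mathcal L-\mathcal L^*$ is the expected KL divergence from the true conditional law of the whole image to that of the model.

**The transformer** is that of Zhou et al. It has orthonormal token embeddings $f_a$, orthonormal position embeddings $e_t$, and a fixed head $W_{\rm lm}$ whose columns are the visual embeddings. Its parameters are $\theta=(W_V,W_{QK})$. Put $v_a=W_{\rm lm}^\top W_Vf_a$ and $s_{t,a}=e_t^\top W_{QK}f_a$. If token $a$ occurs $n_a$ times in $(z,x_{1:t})$, then
$$\mathrm{logit}^{\rm cond}=\sum_a\alpha_av_a,\qquad \alpha_a=\frac{n_ae^{s_{t,a}}}{\sum_{a'}n_{a'}e^{s_{t,a'}}}.$$
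By orthonormality, gradient methods on $\theta$ started at zero coincide with gradient methods on $V=(v_a)$ and $s=(s_{t,a})$.

**Classifier-free guidance** with scale $\lambda\ge0$ uses $\mathrm{logit}^\lambda=(1+\lambda)\mathrm{logit}^{\rm cond}-\lambda\,\mathrm{logit}^{\rm uncond}$. As in the analysis of Zhou et al., the unconditional branch masks the text token. Since $\mathrm{logit}^{\rm cond}=(1-\alpha_z)\mathrm{logit}^{\rm uncond}+\alpha_zv_z$, we have
$$\mathrm{logit}^\lambda=(1-w)\,\mathrm{logit}^{\rm uncond}+w\,v_z,\qquad w=(1+\lambda)\alpha_z. \tag{1}$$
Decoding starts from $(z,x_1)$ and is greedy, with ties broken arbitrarily.

## 4 Theoretical Understanding of CFG in Converged Transformers

There are $K$ text tokens, $J$ background tokens, and $N=KM$ feature tokens $(k,i)$ with $k\in[K]$ and $i\in[M]$. The *blank image* with background $j$ repeats that token $T$ times. The *target image* $I_{k,i,j}$ replaces its positions $\tau,\dots,\tau+L-1$ by $(k,i)$.

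A training sample draws $k,i,j$ independently and uniformly, and its text token is $k$. Its image is $I_{k,i,j}$ with probability $\rho\in(0,1]$ and is blank otherwise. Decoding *collapses* if it returns the blank image for every $(k,j)$. It *recovers* if, for every $(k,j)$, it returns $I_{k,i,j}$ for some $i$.

**Assumption 4.1 (Texture Sparsity).** $K\ge2$, $\ 16\le L\le\tau\le LJ/16$, and $2(\tau+LJ/N)\log T\le T-1$.

Zhou et al. take $\rho=M=1$, $K=\Theta(1)$, and
$$L=\Theta(\log T),\qquad \tau=\Theta(T^\beta),\qquad J=\Big\lfloor\frac{\tau\log T}{c_0L}\Big\rfloor, \tag{2}$$
with $1/2<\beta<1$ and $1<c_0<1/(2-2\beta)$. For $K\ge2$ and large $T$, this satisfies Assumption 4.1. The assumption also allows block lengths from a constant up to order $T/\log T$, and it does not tie $J$ to a constant-factor window.

Training begins with two gradient steps on $W_V$, whose sizes are proportional to a parameter $\gamma$. We then run gradient flow for time $\sigma$, either on both matrices (the *joint flow*) or on $W_{QK}$ alone (the *frozen flow*). Appendix A gives the details, and Theorem C.1 is the formal version of the following statement.

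**Theorem 4.2 (Informal Statement).** *Suppose that Assumption 4.1 holds, $\rho<M/(M+1)$, and $\gamma$ exceeds a polynomial in the problem parameters. Then the following hold for all large $\sigma$.*

1. *(Optimal training loss.) The joint flow has $\mathcal E\le C/\sigma$. The frozen flow has $\mathcal E\le e^{-\gamma/2}+C/\sigma$.*
2. *(Alignment.) The two branches have the same top token along every blank image. For the frozen flow, this also holds along every target image.*
3. *(Collapse.) Decoding with $\lambda=0$ collapses.*
4. *(Recovery.) Decoding recovers for an interval of scales that does not depend on $\sigma$. For the frozen flow, this interval is $(\lambda_-,\lambda_+)$ with $\lambda_-=O(1/\gamma)$ and $\lambda_+>J/\tau$. Smaller scales collapse, and larger scales insert a wrong background.*

*If instead $M/(M+1)<\rho<1$, item 1 still holds and unguided decoding recovers.*

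For large $M$, the blank image can be rare in the data and still be the only output of unguided greedy decoding. The deterministic case behaves differently.

**Proposition 4.3.** *Let $\rho=M=1$, allow any positive class probabilities $p_k$, and assume (2). Let $W_V$ be obtained by one gradient step from zero. For large $T$, every $W_{QK}$ and every $\lambda\ge0$, decoding returns no target image.*

This contradicts the recovery claim in the main theorem of Zhou et al. Their lemma on the transition position (Step 8 of their proof) asserts that the image's own background beats all other backgrounds. That comparison reverses when $w>1$ in (1). The next theorem repairs the statement and makes its loss optimal.

**Theorem 4.4.** *Let $\rho=M=1$ and $T\to\infty$ under Assumption 4.1. Suppose that $J\le T^{O(1)}$, $\log T=o(\tau)$ and $KL\log^2T=o(J)$, as is the case in (2). With suitable learning rates, two steps on $W_V$ and one step on $W_{QK}$ give a model with the following properties.*

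1. *(Minimal training loss.) $\mathcal L=\log2+o(1)$.*
2. *(Alignment.) The two branches have the same top token along every target image.*
3. *(Collapse.) Decoding with $\lambda=0$ collapses.*
4. *(Recovery.) Decoding recovers for every $\lambda\in[1/L,\min\{3/4,J/\tau\}]$.*

*Every AR model with property 3 has $\mathcal L\ge\log 2$.*

### 4.1 Proof Sketch

The first value step makes every prefix predict its background. The second step therefore sees errors only on feature tokens. We choose its size to cancel the text token's preference for backgrounds, which is the obstruction in Proposition 4.3.

The attention scores then solve a separate problem at each position. Background prefixes should attend to the background, and prefixes ending inside the block should attend to the feature. The prefix just before the block must mix text and background to match the true odds. Barrier arguments keep the required attention weights away from zero, and convexity in those weights gives a Łojasiewicz inequality.

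Under the joint flow, this inequality bounds the movement of the values until $\mathcal E$ is exponentially small in $\gamma$. From then on, a normalized-margin argument gives $\|V\|=O(\log(1/\mathcal E))$ for all time. A small fixed guidance scale thus cannot overturn a margin of order $\log(1/\mathcal E)$. It does overturn the bounded log-odds at the start of the block.

## 5 Conclusion

On deterministic textures, collapse requires total loss at least $\log 2$, and CFG can succeed at that limit. On random textures, both collapse and recovery persist as the model converges to the data distribution.

Our positive results assume uniform classes, population gradients, and an unconditional branch obtained by masking. Theorem 4.4 uses a finely tuned attention step. For the joint flow, the guaranteed guidance scales are only inverse-polynomially large, and we do not prove alignment on prefixes that contain features.

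## A Detailed Training Algorithm

Define
$$H=\sum_{t=1}^{T-1}\frac1{t+1},\qquad Q=\rho\sum_{n=0}^{L-1}\frac1{\tau+n},\qquad \eta_1=\frac{\gamma N}H,\qquad \eta_2=\frac{\gamma N}Q-\eta_1>0.$$

**Algorithm 1.**

1. Set $W_V=W_{QK}=0$.
2. *(Warm-up.)* Take two gradient steps on $W_V$ for the loss $\mathcal L$, with sizes $\eta_1$ and $\eta_2$.
3. Continue in one of three ways.
   - *Joint flow:* solve $d\theta/d\sigma=-\nabla\mathcal L$.
   - *Frozen flow:* fix $W_V$ and solve $dW_{QK}/d\sigma=-\nabla_{W_{QK}}\mathcal L$.
   - *Single step* (Theorem 4.4): take one gradient step on $W_{QK}$.

Both flows exist for all time because $\mathcal L$ is smooth and nonnegative.

## B Technical Preliminaries for the Proof

**Constants.** In Appendices B and C, $c$ and $C$ are positive constants that may change between lines and do not depend on $\gamma$ or $\sigma$. Put
$$\Delta=\log\frac{M(1-\rho)}\rho .$$
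Both $C$ and $1/c$ are bounded by polynomials in $T$, $N$, $J$, $1/\rho$, $1/(1-\rho)$ and $1/|\Delta|$. The symbol $o(1)$ refers to $\gamma\to\infty$.

**Symmetry.** The loss is invariant under permutations of the classes, of the renderings within a class, and of the backgrounds. All iterates are therefore invariant as well, and we call such parameters *symmetric*.

Fix a sample $(k,i,j)$, and write $z,f,b$ for its text, feature and background tokens as inputs. As outputs, write:

- $F$ for $(k,i)$, $S$ for another rendering of class $k$, and $O$ for a feature of another class;
- $B$ for background $j$, and $B'$ for another background.

Symmetry gives $v_z[F]=v_z[S]$, $v_z[B]=v_z[B']$, $v_f[B]=v_f[B']$ and $v_b[F]=v_b[S]=v_b[O]$.

At each position $t$ there are only three distinct scores $s_z,s_f,s_b$. Let $\ell_t$ be the expected loss at that position, and let $\partial_a$ denote differentiation in the common score $s_a$. Both flows satisfy
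$$(\dot s_z,\dot s_f,\dot s_b)=-\Big(\frac{\partial_z\ell_t}K,\frac{\partial_f\ell_t}N,\frac{\partial_b\ell_t}J\Big),\qquad Ks_z+Ns_f+Js_b=0. \tag{3}$$
The second identity holds because a common shift of the scores does not change $\ell_t$.

**Prefixes and margins.** A *prefix* is a prefix of a target or blank image, together with its text token. Let $\mathcal F=\{\tau-1,\dots,\tau+L-2\}$. There are three kinds of prefix.

- The *transition prefix* has $t=\tau-1$.
- A *feature prefix* comes from a target image and has $\tau\le t\le\tau+L-2$. Its next token is $F$.
- Every other prefix is a *background prefix*. Its next token is $B$.

Put $m_a^y(x)=v_a[y]-v_a[x]$. The conditional lead of $y$ over $x$ is $\bar m^y(x)=\sum_a\alpha_am_a^y(x)$. We abbreviate
$$r_V=m_z^F(B),\qquad g_V=m_b^B(F),\qquad h_V=m_b^F(B').$$
At the transition prefix, the conditional lead of $F$ over $B$ is $\mu=\alpha_z(r_V+g_V)-g_V$. By (1), the guided leads of $F$ over $B$, $B'$ and $O$ there are, respectively,
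$$(1+\lambda)\mu+\lambda g_V,\qquad wr_V+(1-w)h_V,\qquad w\,m_z^F(O). \tag{4}$$

### B.1 Gradient Formulas

The loss $\ell$ of a prefix is convex in $\alpha=(\alpha_z,\alpha_f,\alpha_b)$. Let $\delta_a$ be the attention vector concentrated on $a$. Differentiating the softmax gives $\partial_a\ell=\alpha_a\langle\nabla\ell(\alpha),\delta_a-\alpha\rangle$. By convexity,
$$-\partial_a\ell\ge\alpha_a\big(\ell(\alpha)-\ell(\delta_a)\big). \tag{5}$$
If the next token is surely $y$ and $P$ is the predicted distribution, the same formula reads
$$-\partial_a\ell=\alpha_a\sum_{x\ne y}P(x)\big(m_a^y(x)-\bar m^y(x)\big),\qquad P(x)\le e^{-\bar m^y(x)}. \tag{6}$$

### B.2 Excess Loss

Let $\rho<1$ and $\Delta\neq0$. Call a token *admissible* at a prefix $\omega$ if it can come next in the data. Let $Z_\omega$ be the predicted mass of the inadmissible tokens divided by that of the admissible ones. For symmetric parameters,
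$$\mathcal E=\psi(\mu)+\sum_\omega\pi_\omega\log(1+Z_\omega),\qquad \psi(\mu)=\log(1+Me^\mu)-\rho\mu-\mathcal L^*. \tag{7}$$
The sum runs over the distinct prefixes of one target image and its blank image, with weights $\pi_\omega\in\{1,\rho,1-\rho\}$. The function $\psi$ is convex and has minimum $0$ at $\mu=-\Delta$. It satisfies $c\le\psi''\le1$ for $|\mu+\Delta|\le1$. Write $\Gamma=\log(1/\mathcal E)$.

**Lemma B.1 (Consequences of small excess loss).** *Let $\theta$ be symmetric with $\mathcal E\le c$. Then $|\mu+\Delta|\le C\sqrt{\mathcal E}$. At every prefix, each admissible token leads each inadmissible token by at least $\Gamma-C>0$. Unguided decoding collapses if $\Delta>0$ and recovers if $\Delta<0$.*

*Proof.* By (7), $\psi(\mu)\le\mathcal E$ and $Z_\omega\le C\mathcal E$. The first bound gives the estimate on $\mu$. Admissible logits differ by at most $|\mu|\le C$, so the second bound gives the leads. Finally, $\mu$ has the sign of $-\Delta$ when $c$ is small. ∎

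## C Proof of Theorem 4.2

Define
$$\bar n=\frac\rho Q\sum_{n=0}^{L-1}\frac n{\tau+n},\qquad A_f=\rho\sum_{t=\tau}^{T-1}\frac{\min\{t-\tau+1,L\}}{t+1},\qquad A_b=T-1-H-A_f,$$
$$h=\frac{\tau-1}J,\qquad d=\frac{A_f/H-\bar n}J,\qquad g=\frac NJ\Big(\frac{A_b}H-\tau+1\Big)-h.$$

**Theorem C.1.** *Suppose that Assumption 4.1 holds, $\rho<M/(M+1)$, and $\gamma\ge C$.*

**(a)** *The joint flow has $\mathcal E\le C/\sigma$ for all $\sigma>0$. For every $\sigma\ge C$:*

- *the two branches have the same top token at every prefix of a blank image;*
- *decoding with $\lambda=0$ collapses;*
- *decoding recovers for all $\lambda$ in the nonempty interval $[C/\gamma,c]$.*

**(b)** *The frozen flow has $\mathcal E\le e^{-\gamma/2}+C/\sigma$ for all $\sigma>0$. There are $0<\lambda_-<\lambda_+\le\infty$ such that, for each fixed $\lambda\geq0$ and all sufficiently large $\sigma$:*

- *the two branches have the same top token at every prefix;*
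- *decoding collapses if $\lambda<\lambda_-$;*
- *decoding recovers if $\lambda_-<\lambda<\lambda_+$;*
- *decoding puts a wrong background at position $\tau$ if $\lambda>\lambda_+$.*

*Here $\lambda_-=(1+o(1))\Delta/(\gamma g)$ and $\lambda_+>J/\tau$. If $J\ge\tau$, then $\lambda_+=\infty$. If $J<\tau-1$, then $\lambda_+=\frac{g+h}{g(h-1)}+o(1)$.*

**(c)** *If instead $M/(M+1)<\rho<1$, both loss bounds hold, and unguided decoding recovers for $\sigma\ge C$.*

**Proof Roadmap.** Steps 1–2 compute the values after the warm-up and their margins. Steps 3–4 control the attention and prove a gradient lower bound. Step 5 treats the frozen flow. Steps 6–7 extend the gradient bound to all times under the joint flow and finish the proof.

### C.1 Step 1: Values after the Warm-Up

Assumption 4.1 gives
$$\frac{15L}{64}\le\bar n\le\frac L2,\qquad |d|\le\frac L{16},\qquad 0<h\le\frac L{16},\qquad g\ge L. \tag{8}$$
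Indeed, the weights $1/(\tau+n)$ decrease and vary by a factor of at most $2$, so $(L-1)/4\le\bar n\le(L-1)/2$. The bound on $d$ follows from $J\ge16$ and $0\le A_f\le LH$. Finally, $H\le\log T$ gives $g+h\ge\frac NJ\big(\frac{T-1}{\log T}-2\tau\big)\ge2L$.

Every prefix has either no features, or at most $L\le\tau$ features and at least $\tau-1$ backgrounds. Hence $s_z,s_f\le s_b$ implies $\alpha_b\ge(\tau-1)/(2\tau)\ge15/32$ in both branches. In that case,
$$\alpha_bg-(1-\alpha_b)\frac{9L}{16}\ge\frac{87L}{512}\ge\frac L6+\frac1{50}. \tag{9}$$

**Lemma C.2 (Warm-up values).** *Let $\rho\in(0,1]$. After the warm-up, each $v_a$ equals $\gamma$ times its row below, plus a constant vector, plus an error whose entries are at most $2\eta_2T(N+J)e^{-2\gamma}$ in absolute value.*

| | $F$ | $S$ | $O$ | $B$ | $B'$ |
|---|---|---|---|---|---|
| $z$ | $1$ | $1$ | $0$ | $0$ | $0$ |
| $f$ | $\bar n$ | $0$ | $0$ | $d$ | $d$ |
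| $b$ | $h$ | $h$ | $h$ | $g+h$ | $0$ |

*Proof.* Attention is uniform during the warm-up. The expected total attention paid to $z,f,b$ is $A_z=H$, $A_f$ and $A_b$. The parts paid when the next token is a feature are $Q_z=Q$, $Q_f=\bar nQ$ and $Q_b=(\tau-1)Q$.

The negative gradient in $v_a$ is $\mathbb E\sum_t\alpha_a(\mathbf 1_{x_{t+1}}-P_t)$. In the first step, $P_t$ is uniform and contributes a constant vector. Suppose for the moment that $P_t=\mathbf 1_B$ in the second step. The residual is then $\mathbf 1_F-\mathbf 1_B$ before a feature and zero elsewhere.

Take $\eta=\eta_1$ after one step and $\eta=\eta_1+\eta_2$ after two. Up to constant vectors, the only entries that can be nonzero are
$$v_z[F]=v_z[S]=\frac{\eta Q_z}N,\qquad v_z[B]=v_z[B']=\frac{\eta_1A_z-\eta Q_z}{KJ},$$
$$v_f[F]=\frac{\eta Q_f}N,\qquad v_f[B]=v_f[B']=\frac{\eta_1A_f-\eta Q_f}{NJ},$$
$$v_b[F]=v_b[S]=v_b[O]=\frac{\eta Q_b}{NJ},\qquad v_b[B]=\frac{\eta_1A_b-\eta Q_b}J.$$
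Substituting $\eta=\gamma N/Q$ gives the table.

For $\eta=\eta_1$, the formulas are exact and all entries are nonnegative. Since $\eta_1<\gamma N/Q$, they give $m_z^B\ge-\gamma$, $m_f^B\ge-\gamma\bar n$ and $m_b^B\ge\gamma g$ against every other token. By (9), $B$ leads by at least $2\gamma$ at every prefix. Thus $\|P_t-\mathbf 1_B\|_1\le2(N+J)e^{-2\gamma}$ in the second step, which gives the error bound. ∎

### C.2 Step 2: Margins of Regular Values

Call $V$ *regular* if it is symmetric and each $v_a$, up to a constant vector, is entrywise within $\gamma/100$ of $\gamma$ times its row. Each $v_a$ has zero sum throughout training, because its gradients do. So a regular iterate has Frobenius norm $\|V\|\le C\gamma$.

**Lemma C.3 (Margins).** *Every regular $V$ satisfies the following.*

- **(R1)** *For $x\ne F$: $\ m_f^F(x)\ge\gamma L/6$, $\ 0\le m_z^F(x)\le\gamma L/8$, and $m_b^F(x)\le\gamma L/8$.*
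- **(R2)** *For $x\ne B$: $\ m_b^B(x)\ge\gamma L/2$, and $m_z^B(x),m_f^B(x)\le\gamma L/8$.*
- **(R3)** *If $s_z,s_f\le s_b$, then $B$ leads every other token by at least $\gamma L/6$ in both branches.*
- **(R4)** *If $\alpha_z\ge2g\alpha_b$, then $\bar m^F(x)\ge\gamma/3$ for $x\in\{O,B,B'\}$.*

*Proof.* Each margin is within $\gamma/50$ of its table value, and $m_z^F(S)=0$ by symmetry. So (R1) and (R2) follow from (8) and $L\ge16$. The table values of $m_z^B$ and $m_f^B$ are at least $-9\gamma L/16$, so (R3) follows from (9). In (R4), the table value is at least
$$\gamma(\alpha_z+\alpha_f-g\alpha_b)\ge\gamma(1-\alpha_b)/2\ge16\gamma/33. \qquad ∎$$

### C.3 Step 3: The Required Attention Weights Stay Positive

At a position $t\in\mathcal F$ with $t\ge\tau$, write $\ell_t=\rho\ell^++(1-\rho)\ell^-$. Here $\ell^+$ is the loss of the feature prefix, with attention $\alpha$, and $\ell^-$ is the loss of the blank prefix, with attention $\alpha^-$.

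**Lemma C.4 (Barriers).** *Let $\rho<1$ and $\gamma\ge C$. In either flow, the following hold for as long as $V$ has remained regular.*

1. *For $t\notin\mathcal F$, we have $s_z,s_f\le s_b$.*
2. *At the transition prefix, $1/\tau\le\alpha_z\le2g/(2g+1)$.*
3. *For $t\in\mathcal F$ with $t\ge\tau$, we have $\alpha_f\ge c$ and $\alpha_b^-\ge c$.*

*Proof.* All scores start at zero. We check that the flow points inward on the boundary of each region.

*Part 1.* In this region, (R2) and (R3) give $m_z^B(x),m_f^B(x)<\bar m^B(x)<m_b^B(x)$. By (6), $\dot s_z\le0$, $\dot s_f\le0$ and $\dot s_b>0$.

*Part 2.* Let $y$ be the true next-token law, and regard the loss as a function of $\alpha_z$. Then $\ell'=\langle P-y,v_z-v_b\rangle$, and $\dot\alpha_z$ has the sign of $-\ell'$.

At the left endpoint, (R3) shows that $P$ is within $Ce^{-2\gamma}$ of $\mathbf 1_B$. Hence $\ell'=-\rho(r_V+g_V)+o(1)<0$. At the right endpoint, (R4) shows that $P$ is within $Ce^{-\gamma/3}$ of the uniform law on the features of class $k$. Hence $\ell'=(1-\rho)(r_V+g_V)+o(1)>0$.

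*Part 3.* By (R1) and (6), $\dot s_f\ge0$, so $s_f\ge0$. We show that
$$s_f\ge s_b\qquad\text{and}\qquad e^{s_z-s_b}\le2gt. \tag{10}$$

Suppose that $s_f=s_b$. Then (3) gives $s_z\le0\le s_b$, so (R3) applies to both prefixes. We have $\alpha_f\ge1/T$, $\ell^+\ge2\gamma$ and $\ell^+(\delta_f)\le1$. By (5), $\dot s_f\ge c\gamma$.

Now expand $\dot s_b$ by (6). The term $x=B$ of the feature prefix is nonpositive, since $m_b^F(B)<0\le m_z^F(B),m_f^F(B)$. Every other term of either prefix has $P(x)\le e^{-2\gamma}$. Thus $\dot s_b\le C\gamma e^{-2\gamma}<\dot s_f$, which proves the first inequality in (10).

Suppose next that $e^{s_z-s_b}=2gt$. Then $\alpha_z^-=2g\alpha_b^-$ and $\alpha_z\ge2g\alpha_b$, so (R4) applies to both prefixes. The blank prefix has $P(B)\le1/2$, so (R2) gives
$$\partial_z\ell^-=-\partial_b\ell^-=\alpha_z^-\alpha_b^-\sum_{x\ne B}P(x)\big(m_b^B(x)-m_z^B(x)\big)\ge c\gamma.$$
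In $\partial_z\ell^+$ and $\partial_b\ell^+$, the tokens of types $O,B,B'$ contribute at most $C\gamma e^{-\gamma/3}$ in absolute value. For a token $S$, we have $m_z^F(S)=m_b^F(S)=0$ and $\bar m^F(S)\ge0$. Its contribution is therefore at most $\bar m^F(S)e^{-\bar m^F(S)}\le1$ in absolute value. By (3), $\dot s_z-\dot s_b\le-c\gamma+C<0$.

This proves (10), which gives $\alpha_f\ge1/(\tau+2gT)$ and $\alpha_b^-\ge1/(2g+1)$. ∎

### C.4 Step 4: A Łojasiewicz Inequality

For regular $V$, (R1) and (R2) show that the loss of a feature prefix is uniquely minimized at $\alpha=\delta_f$. Likewise, the loss of a background prefix is uniquely minimized at $\alpha=\delta_b$. The transition loss is strictly convex in $\alpha_z$. By the derivative signs in Lemma C.4(2), it has an interior minimizer $\alpha^*$. Let $\ell_t^*$ be the value of $\ell_t$ at these minimizers, and put $\mathcal L_V=\sum_t\ell_t^*$.

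**Lemma C.5 (Gradient lower bound).** *Under the conditions of Lemma C.4,*
$$\|\nabla_s\mathcal L\|\ge c(\mathcal L-\mathcal L_V)\qquad\text{and}\qquad\mathcal L_V-\mathcal L^*\le e^{-\gamma/2}.$$

*Proof.* It suffices to prove the first inequality at each position.

For $t\notin\mathcal F$, apply (5) with $a=b$ and $\alpha_b\ge15/32$. At the transition, convexity and Lemma C.4(2) give
$$|\partial_z\ell_t|=\alpha_z(1-\alpha_z)|\ell'|\ge c(\ell_t-\ell_t^*).$$
At the remaining positions, (5) and Lemma C.4(3) give
$$|\partial_f\ell_t|\ge c\big(\ell^+-\ell^+(\delta_f)\big),\qquad \partial_z\ell^-=-\partial_b\ell^-\ge c\big(\ell^--\ell^-(\delta_b)\big).$$
Since $m_z^F\le m_f^F$, (6) gives $-\partial_z\ell^+\le(\alpha_z/\alpha_f)|\partial_f\ell^+|$. Hence $(1-\rho)\partial_z\ell^-\le|\partial_z\ell_t|+C|\partial_f\ell_t|$. Together, these bounds prove the first inequality.

For the second, evaluate the transition loss at $\alpha_z=(g_V-\Delta)/(r_V+g_V)\in[0.9,1)$. There $\psi(\mu)=0$, and $F$ leads $O$ and $B'$ by at least $0.8\gamma$. At the minimizers of the other prefixes, the next token leads by at least $2\gamma$. By (7),
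$$\mathcal L_V-\mathcal L^*\le T(N+J)e^{-0.8\gamma}\le e^{-\gamma/2}. \qquad ∎$$

### C.5 Step 5: Proof of Theorem C.1(b)

In the frozen flow, $V$ is always regular. Lemma C.5 gives $\frac d{d\sigma}(\mathcal L-\mathcal L_V)\le-c(\mathcal L-\mathcal L_V)^2$. Hence $\mathcal L-\mathcal L_V\le C/\sigma$, which proves the loss bound.

The attention at each prefix therefore converges to its unique minimizer. Away from the transition, $\alpha_z\to0$. By (1), the conditional, unconditional and guided logits then all converge to $v_f$ at feature prefixes and to $v_b$ at background prefixes. For each fixed $\lambda$, their top token is eventually the true next token.

At the transition, $\mu\to\mu^*$, and $|\mu^*+\Delta|\le Ce^{-\gamma/4}$ by Lemma B.1. Both branches eventually select $B$, which proves alignment. Lemma C.2 gives $(r_V,g_V,h_V)=\gamma(1,g,h)+o(1)$. Define
$$\lambda_-=\frac{-\mu^*}{g_V+\mu^*},\qquad
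\lambda_+=\begin{cases}\dfrac{h_V}{\alpha^*(h_V-r_V)}-1,&h_V>r_V,\\[2mm] \infty,&h_V\le r_V.\end{cases}$$
By (4), in the limit $F$ beats $B$ exactly when $\lambda>\lambda_-$, beats $B'$ exactly when $\lambda<\lambda_+$, and always beats $O$. It ties with the other renderings of its class, any of which starts a target image.

The guided lead of $B$ over $B'$ is $(1-w)(g_V+h_V)$. If $\lambda<\lambda_-$, then $w<1$ and $B$ wins. If $\lambda>\lambda_+$, then $w>1$ and a token $B'$ wins. This proves the three decoding claims.

Finally, $\lambda_+>r_V/h_V=J/(\tau-1)+o(1)$. So $\lambda_+>J/\tau>\lambda_-$ for $\gamma\ge C$. If $J\ge\tau$, then $h_V<r_V$. The asymptotic formulas follow from $\mu^*\to-\Delta$ and $\alpha^*\to g/(g+1)$ as $\gamma\to\infty$. ∎

### C.6 Step 6: A Gradient Bound without Regularity

**Lemma C.6 (Small-loss region).** *For each $C_1$ there is $C_2$, polynomial in $C_1$ and the problem parameters, with the following property. If $\theta$ is symmetric, $\Gamma\ge2C_2$ and $\|V\|\le C_1\Gamma$, then*
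$$|r_V+g_V|\ge\frac\Gamma2,\qquad \|\nabla\mathcal L\|\ge\mathcal E\,\frac{\Gamma-C_2}{\|V\|+1}.$$
*Moreover, $v_b[B]>v_b[B']$, and $\alpha_z\ge1/C_2$ at the transition prefix.*

*Proof.* Constants in this proof may depend on $C_1$. Let $\alpha_z$ refer to the transition prefix. Lemma B.1 gives
$$\alpha_z\,m_z^F(O)\ge\Gamma-C,\qquad(1-\alpha_z)\,m_b^B(B')\ge\Gamma-C.$$
All margins are at most $2\|V\|$, so $\alpha_z\ge c$ and $1-\alpha_z\ge c$.

Let $\alpha_z'$ be the text attention at $t=1$. There the lead of $F$ over $B$ is $\alpha_z'(r_V+g_V)-g_V\le C-\Gamma$. Subtracting this from $\mu\ge-C$ gives $|r_V+g_V|\ge\Gamma-C$. For the gradient bound, we distinguish two cases.

*Case $\psi(\mu)>\mathcal E/\Gamma$.* We have $|\psi'|\ge c\sqrt\psi$ and $\partial_z\mu=\alpha_z(1-\alpha_z)(r_V+g_V)$. At the transition, $|\partial_z\log(1+Z_\omega)|\le C\|V\|Z_\omega\le C\Gamma\mathcal E$. For large $\Gamma$, it follows that
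$$|\partial_z\ell_{\tau-1}|\ge c\sqrt{\Gamma\mathcal E}-C\Gamma\mathcal E\ge\sqrt K\,\Gamma\mathcal E.$$
Hence $\|\nabla\mathcal L\|\ge\Gamma\mathcal E$, which is enough.

*Case $\psi(\mu)\le\mathcal E/\Gamma$.* Let $D$ be the derivative in the direction that moves $V$ with velocity $V$ and moves the $K$ text scores at the transition with velocity
$$\zeta=-\frac\mu{\alpha_z(1-\alpha_z)(r_V+g_V)}.$$
Then $D\mu=0$ and $|\zeta|\le C/\Gamma$, so this direction has norm at most $\|V\|+1$.

Every lead $m$ of an admissible token over an inadmissible one satisfies $Dm\ge m-C|\zeta|\|V\|\ge\Gamma-C$. Therefore $DZ_\omega\le-(\Gamma-C)Z_\omega$. Since $Z_\omega\le Ce^{-\Gamma}$, we obtain $D\log(1+Z_\omega)\le-(\Gamma-C)\log(1+Z_\omega)$ with a larger $C$. By (7),
$$-D\mathcal E\ge(\Gamma-C)(\mathcal E-\psi)\ge(\Gamma-C-1)\mathcal E.$$
Dividing by the norm of the direction completes the proof. ∎

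### C.7 Step 7: Proof of Theorem C.1(a) and (c)

**First phase.** Fix a small constant $c_1\le1/4$. While $V$ is regular and $\mathcal E\ge e^{-c_1\gamma}$, Lemma C.5 gives $\|\nabla\mathcal L\|\ge c\mathcal E$. Initially $\mathcal E\le C\gamma$. So the length of the trajectory during this time is at most
$$\int\frac{-d\mathcal E}{\|\nabla\mathcal L\|}\le C\big(\log(C\gamma)+c_1\gamma\big).$$
Choose $c_1$, and then $\gamma$, so that this length and the error in Lemma C.2 are both below $\gamma/200$. Then $V$ stays regular up to the finite time $\sigma_1$ at which $\Gamma=c_1\gamma$.

**Second phase.** At time $\sigma_1$, we have $\|V\|+1\le C_0\gamma$ for some constant $C_0$. Apply Lemma C.6 with $C_1=4C_0/c_1$, and take $\gamma$ so large that $c_1\gamma\ge2C_2$. Since $\dot\Gamma=\|\nabla\mathcal L\|^2/\mathcal E$, whenever the lemma applies we have
$$\frac{d\|V\|}{d\sigma}\le\|\nabla\mathcal L\|=\frac{\dot\Gamma\,\mathcal E}{\|\nabla\mathcal L\|}\le\dot\Gamma\,\frac{\|V\|+1}{\Gamma-C_2}.$$
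Thus $(\|V\|+1)/(\Gamma-C_2)$ is nonincreasing. It starts at no more than $C_1/2$, so the lemma applies for all $\sigma\ge\sigma_1$, and
$$\|V\|\le C_1\Gamma/2,\qquad\|\nabla\mathcal L\|\ge2\mathcal E/C_1.$$

**Loss and collapse.** In both phases $\dot{\mathcal E}\le-c\mathcal E^2$, so $\mathcal E\le C/\sigma$. Lemma B.1 therefore applies for $\sigma\ge C$ and gives collapse. Neither loss bound used the sign of $\Delta$, so the same lemma proves part (c). From now on, let $\Delta>0$ and $\sigma\ge C$, so that $-C\le\mu<0$.

**Alignment.** We claim that $g_V\ge c\gamma$ and $v_b[B]>v_b[B']$. In the first phase, this follows from (R2). In the second phase, $r_V+g_V$ starts positive and never vanishes, by Lemma C.6. Hence
$$g_V=\alpha_z(r_V+g_V)-\mu\ge\Gamma/(2C_2)\geq c\gamma,$$
and Lemma C.6 also gives the second inequality. On a blank prefix, the unconditional logits are $v_b$. Both branches thus select $B$.

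**Recovery.** By (4) and the claim, $F$ beats $B$ at the transition once $\lambda\ge C/\gamma$. It remains to show that, for $\lambda\le c$, the target token beats every inadmissible token along a target image.

In the second phase, each such guided lead is at least $\Gamma-C-2\lambda\|V\|$. This is positive for $\lambda\le1/(2C_1)$.

In the first phase, consider first $t\notin\mathcal F$. By Lemma C.4(1) and (R3), the guided lead is at least $\gamma L/6-C\lambda\gamma>0$. For $t\in\mathcal F$, Lemma C.4 gives $1-\alpha_z\ge c$, so $\alpha_z\le w<1$ for small $\lambda$. By (1), each guided lead is affine in $w$. It is positive at $w=\alpha_z$ by Lemma B.1 and nonnegative at $w=1$ by (R1). It is therefore positive. ∎

## D Proofs for Deterministic Textures

### D.1 Proof of Proposition 4.3

Take one step of size $\eta>0$. The computation in Lemma C.2, with class probability $p_k$, gives the following up to constant vectors:
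$$v_z[F]=\eta p_kQ,\qquad v_z[B]=v_z[B']=\frac{\eta p_k(H-Q)}J,$$
$$v_b[B']=0,\qquad v_b[F]=\frac{\eta p_k(\tau-1)Q}J,\qquad v_b[B]=\frac{\eta\big(A_b-(\tau-1)Q\big)}J.$$
These agree with Step 4 of Zhou et al.

In regime (2), we have $Q\sim L/\tau$, $H\sim\log T$ and $A_b\sim T$. Hence $JQ/(H-Q)\to1/c_0<1$. For large $T$, it follows that
$$v_z[F]<v_z[B]=v_z[B'],\qquad v_b[B']<v_b[F]<v_b[B].$$
To return the target image, decoding must select $F$ at the transition prefix. By (1), the guided logits there are $(1-w)v_b+wv_z$ for some $w>0$. If $w\le1$, then $B$ strictly beats $F$. If $w\ge1$, then $B'$ strictly beats $F$. ∎

### D.2 Proof of Theorem 4.4

**Lower bound.** A collapsing model selects $B$ at every transition prefix. So $P(F)\le1/2$ there, and $\mathcal L\ge\log2$.

**The attention step.** Here $o(1)$ refers to $T\to\infty$. Take $\gamma=A\log T$ and an attention step of size $\kappa/\gamma$, where $\kappa\le T^{O(1)}$ is chosen below. By (R3), every prefix predicts $B$ before this step, up to an error $(K+J)e^{-2\gamma}$.

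We compute with the table values and with $P=\mathbf 1_B$. By Lemma C.2, this changes the scores and logit differences by at most $T^{O(1)}e^{-2\gamma}$, where the exponent $O(1)$ does not depend on $A$. Every strict comparison below has a gap of at least $T^{-O(1)}$. A large constant $A$ therefore makes these errors irrelevant.

For $t\notin\mathcal F$, the scores remain zero. For $t=\tau-1+n$ with $0\le n<L$, put $p=g+1$ and $q=g+\bar n-d$. By (8), $p\le q\le2p$. Formulas (3) and (6) give
$$u_n:=s_z-s_b=\frac\kappa{(\tau+n)^2}\Big[\frac{(\tau+n-1)p-nq}K+\frac{(\tau-1)(p+nq)}J\Big],$$
$$u_n':=s_f-s_b=\frac\kappa{(\tau+n)^2}\Big[\frac{n(\tau q-p)}K+\frac{(\tau-1)(p+nq)}J\Big].$$
For $n\ge1$, these satisfy
$$u_n\le\Big(1+\frac{2KL}J\Big)u_0,\qquad u_n'\ge\frac{n\tau^2}{(\tau+n)^2}\,u_0\ge\Big(1-\frac2\tau\Big)u_0,\qquad u_n'\ge u_n. \tag{11}$$
The first two bounds use $p\le q\le2p$ and the monotonicity of $n/(\tau+n)^2$ for $n\le\tau$. The last follows from
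$$n(\tau+1)q-(\tau+2n-1)p\ge(n-1)(\tau-1)p.$$

Let $U=\log((\tau-1)g)=O(\log T)$ and $\epsilon=4KLU/J$. Choose $\kappa$ so that $u_0=U-\epsilon$. The hypotheses give $\epsilon\ge1/J$, $\gamma\epsilon\to0$ and $U/\tau\to0$. By (11),
$$u_n\le U-\epsilon/2\quad(n\ge0),\qquad u_n'\ge U-o(1)\quad(n\ge1). \tag{12}$$

**Collapse.** On a blank prefix with $t\notin\mathcal F$, (R3) selects $B$. For $t\in\mathcal F$, (12) gives $\alpha_z/\alpha_b\le ge^{-\epsilon/2}$, and hence $\alpha_bg\ge1/2$. So $B$ leads every feature by at least $\gamma(1-e^{-\epsilon/2})/2$, and leads $B'$ by at least $\gamma/2$. This proves item 3.

**Loss and alignment.** At background prefixes of a target image, (R3) gives $B$ a lead of at least $2\gamma$ in both branches.

At a feature prefix, (12) gives $\alpha_f/\alpha_b\ge(1-o(1))g$. In the unconditional branch, $\alpha_f\ge0.9$, so $F$ leads every other token by at least
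$$\gamma\big(\tfrac{11}{64}L\,\alpha_f-g\alpha_b\big)\ge\gamma.$$
The vector $v_z$ also gives $F$ a lead of $\gamma$. Hence so does the conditional branch.

At the transition, both branches select $B$. Here $\mu=-\gamma\alpha_bg(1-e^{-\epsilon})\to0$, and $F$ leads $O$ and $B'$ by at least $\gamma/2$. This position has loss $\log2+o(1)$. The other positions contribute at most $T(K+J)e^{-\gamma/2}=o(1)$ in total. This proves items 1 and 2.

**Recovery.** Let $1/L\le\lambda\le\min\{3/4,J/\tau\}$. This interval is nonempty because $J/\tau\ge16/L$. We apply (1) in the four regimes.

- *Before the block.* Here $w\le7/8$, so $B$ leads by at least $\gamma\big((1-w)g-w\big)\ge\gamma$.
- *At the transition.* By (4), $F$ leads $B$ by at least $\lambda\gamma g-o(1)\ge\gamma-o(1)$, and leads $O$ by $w\gamma$. Its lead over $B'$ is $\gamma\big(w+(1-w)h\big)$. This is at least $w\gamma$ if $w\le1$, and at least $\gamma(1-\lambda h)\ge\gamma/\tau$ if $w>1$.
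- *Inside the block.* By (11), $\alpha_z\le1/2$, so $w\le7/8$. The guided logits are a convex combination of two vectors in which $F$ leads by at least $\gamma$.
- *After the block.* Here $w\le1/16$, so $B$ leads by at least $\gamma\big((1-w)L/6-w\big)\ge\gamma$.

Decoding therefore returns the target image, which proves item 4. ∎
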